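# A Log-Log Depth Threshold for the Rate-Distortion Risk of Network Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a signal is estimated from data that were compressed without regard to it. Kipnis, Rini and Goldsmith showed that the risk of a Lipschitz estimator approaches its rate-distortion (RD) risk under two distributional assumptions on the code, and suggested that these can be relaxed. We study how far this is possible for networks of linear width, with coordinatewise 1-Lipschitz activations and arbitrary layers of operator norm at most 2. If the code's rate exceeds the RD function by $\delta$, both assumptions can be dropped up to depth $c\log\log(1/\delta)$, and examples show that they cannot be dropped at depth $C\log\log(1/\delta)$. We prove this in two settings. The first is Gaussian data of bounded covariance, with squared error and a signal generated by such a network. The second is finite-alphabet memoryless data with a unique RD-achieving distribution, codes using its letters, and a bounded single-letter Lipschitz loss. For iid Gaussian data, we also show that every good sequence of fixed codebooks violates the equivalence for some 1-Lipschitz estimator that asymptotically minimizes the RD risk.

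**Index Terms:** Source coding; compress and estimate; good codes; deconvolution; depth lower bounds.

## I. Introduction

Those who analyze a compressed dataset rarely choose the code that compressed it. It is therefore useful to predict the performance of an estimator from the bitrate alone. Kipnis, Rini and Goldsmith [1] proposed the *RD risk* for this purpose. It is the risk obtained when the code output $Z$ is replaced by the output $Z^*$ of the test channel that attains Shannon's RD function.

They proved that the RD risk is asymptotically the true *compress-and-estimate* (CE) risk for uniformly Lipschitz estimators. Their theorems require a good code, meaning one that approaches the RD function, and two further assumptions:

- **A-C1:** given the data, the law of $Z$ is absolutely continuous with respect to that of $Z^*$.
- **A-C2:** the relative entropy between the laws of $Z$ and $Z^*$ is $o(n)$, where $n$ is the blocklength.

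For Gaussian data, both assumptions exclude every fixed codebook. The conclusions of [1] raise the problem of relaxing them. We show that what can be achieved depends on the number of sequential nonlinear steps that the estimator performs.

### Example: Scalar Gaussian Measurements

Let $Y$ and $V$ be independent standard normal vectors in $\mathbb R^n$, and let
$$\theta=(Y+V)/2. \tag{1}$$
Equivalently, the data $Y$ are the signal $\theta$ plus independent noise of the same power. Compress $Y$ to mean squared error $D\in(0,1)$, at a rate exceeding $R(D)$ by at most $\delta$.

Let the estimator be a network of width $O(n)$ whose layers have operator norm at most 2. Its weights may be dense and may be chosen with knowledge of the codebook. As $\delta\to0$:

- At depth at most $\frac1{10}\log_2\ln(1/\delta)$, the difference between the CE and RD risks vanishes, uniformly over all such codes and estimators.
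- At depth $\frac12\log_2\ln(1/\delta)+O(1)$, the difference can be $1/48-o(1)$.

### Related Works

Shamai and Verdú [2] and Weissman and Ordentlich [3] identified the fixed-order empirical distributions of good channel and source codes. Such results control estimators that read a bounded window of symbols. Schieler and Cuff [4] and Kostina and Verdú [5] showed that the backward channel of a good source code is close to that of the RD-achieving distribution. We start from this fact. Kipnis and Reeves [6] treated Lipschitz estimators for the particular ensemble of random spherical codes.

Apart from [1], the closest work is that of Polyanskiy and Verdú [7] on good channel codes. They control general Lipschitz functions of the noisy channel output. For the codewords themselves, they control quadratic forms and sums of powers. They also observe that a good Gaussian codebook cannot converge to the Gaussian law in normalized Wasserstein distance. Our upper bounds concern compositions of a growing number of dense nonlinear layers, evaluated on the codewords. They are similar in spirit to results on tests fooled by matching low-order moments [8], [9], although our hypothesis is different.

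The proof extrapolates in the level of added noise, an idea that underlies the simulation-extrapolation method of Cook and Stefanski [10]. Logarithmic rates are familiar from Gaussian deconvolution [11]. Our examples use parity checks, lattice Gaussian distributions [12], and the sorting operation of [13].

### Contributions

Theorems 1 and 2 bound the difference between the CE and RD risks in the two settings of Section II, without A-C1 or A-C2. The bounds are linear in the depth and in the product of the layer norms, and they decay as a power of $\ln(1/\delta)$. Each is thus a lower bound on the depth of any estimator that separates the two risks. Propositions 3 and 4 show that this lower bound has the right order. Proposition 4 also shows that the square-root rate in [1, Lemma 1] cannot survive the removal of the assumptions, even at depth one. Theorem 3 shows that, in the model (1), no good sequence of fixed codebooks satisfies the equivalence for all 1-Lipschitz estimators.

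### Paper Organization

Section II formulates the problem, and Section III states the main lemma. Sections IV and V treat discrete and Gaussian data. Section VI concludes. Proofs are in the appendices.

### Notation

Rates are in nats, and superscripts indicating the blocklength are omitted. We write $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $\operatorname{Lip}u$ for the Euclidean Lipschitz constant. For a random vector, $\|\xi\|_N=(\mathbb E|\xi|^2/N)^{1/2}$. The quadratic Wasserstein distance $W_2$ is not normalized. The letters $G,G',G_0,\dots$ denote standard normal vectors. The constants $c,C>0$ may change from line to line.

## II. Problem Formulation

### A. Codes and Risks

Let $\mathcal R(D)$ be the minimum of $I(Y;Z)$ subject to $\mathbb E\,d(Y,Z)\le nD$, and let $Z^*$ attain it. For iid data, $\mathcal R(D)=nR(D)$. A *code of redundancy $\delta$* is any kernel $P_{Z|Y}$ with
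$$\mathbb E\,d(Y,Z)\le nD,\qquad I(Y;Z)\le\mathcal R(D)+n\delta .$$
This includes every deterministic or randomized block code that meets the distortion constraint with at most $e^{\mathcal R(D)+n\delta}$ messages. Throughout, $0<\delta\le1/2$. Both $Z$ and $Z^*$ are independent of $\theta$ given $Y$. The CE risk $D^{\rm CE}_\phi$ and the RD risk $D^*_\phi$ are the expected losses of $\phi(Z)$ and $\phi(Z^*)$.

### B. Network Estimators

An *activation* is a map $\sigma(x)=(\sigma_j(x_j))_j$ in which each $\sigma_j:\mathbb R\to\mathbb R$ is 1-Lipschitz. The functions $\sigma_j$ may differ, and they absorb any biases. A *network of depth $T$* is a composition
$$\phi=\sigma^{(T)}\circ A_T\circ\cdots\circ\sigma^{(1)}\circ A_1$$
of activations and linear maps. Its *gain* is $\prod_t\|A_t\|$. Its *width* is the largest dimension that occurs, including the input and the output.

For $T,L,w\ge1$, let $\mathcal F(T,L,w)$ be the class of networks with depth at most $T$, gain at most $L$, and width at most $wn$.

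### C. Special Case I: Discrete Memoryless Setting

The pairs $(\theta_i,Y_i)$ are iid, and $Y_i$ has law $P$ on a finite alphabet. The reproduction alphabet is a finite subset of $\mathbb R$. The distortion is finite and additive, and $D$ lies strictly between the least achievable distortion and the least distortion achievable at rate zero.

As in [1], the RD-achieving distribution is assumed unique at every blocklength. Write its single-letter version as $Q^*(z)P^*(y|z)$. Codes use only letters from the support $\mathcal Z$ of $Q^*$.

The loss is $\frac1n\sum_i\ell(\theta_i,\phi_i)$, where each $\ell(\theta,\cdot):\mathbb R\to[0,1]$ is 1-Lipschitz.

### D. Special Case II: Quadratic Gaussian Setting

Here $Y\sim\mathcal N(0,\Sigma)$ with $0\prec\Sigma\preceq I$, the distortion is $|y-z|^2$, and $0<nD<\operatorname{tr}\Sigma$. Let $\lambda<1$ be the water level, and put $\Sigma_W=\min(\Sigma,\lambda)$ and $\Sigma_Z=\Sigma-\Sigma_W$. Under the RD-achieving distribution, $Z^*$ and $Y-Z^*$ are independent centered Gaussians with covariances $\Sigma_Z$ and $\Sigma_W$ [14].

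The loss is $|\theta-\phi|^2/n$. The signal is $\theta=\psi(Y,V)$, where $\psi$ is a network and $V$ is an independent standard normal vector. Linear Gaussian models such as (1) have depth one. Some restriction on the signal is unavoidable, since one could otherwise take $\theta$ to be the output of a deterministic code.

## III. Transportation Inequalities and Preliminary Results

### A. The Backward Channel

**Proposition 1** (Marton [15], Talagrand [16]).

(i) If $\nu$ is a product law on $n$ letters, any law $\mu$ can be coupled with $\nu$ so that the expected fraction of disagreeing letters is at most $\sqrt{\mathrm{KL}(\mu\|\nu)/2n}$.

(ii) If $\nu$ is Gaussian with covariance at most $\lambda I$, then $W_2^2(\mu,\nu)\le2\lambda\,\mathrm{KL}(\mu\|\nu)$.

Combining these inequalities with the divergence identity used in [1], [5] gives the following. The proof is in Appendix B.

**Proposition 2.** Consider a code of redundancy $\delta$.

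(i) In the discrete setting, there is a vector $Y'$ with conditional law $\prod_iP^*(\cdot|Z_i)$ given $Z$ that differs from $Y$ in an expected fraction at most $\sqrt{\delta/2}$ of the letters.

(ii) In the Gaussian setting, there is a vector $W\sim\mathcal N(0,\Sigma_W)$, independent of $Z$, with $\|Y-Z-W\|_n\le2\sqrt\delta$.

### B. Removing the Noise

Proposition 2 says that $Z$ resembles $Z^*$ after a fixed amount of noise is added to both. The next lemma removes this noise. It assigns to each Lipschitz map an error that grows only additively when an activation is applied. The proof is in Appendix A.

**Lemma 1.** There are absolute constants $\varepsilon_0,C>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $\varepsilon^5\le\rho\le1/2$. Let $X$ be a random vector of dimension at most $N$, independent of $G'$, such that
$$W_2\big(\rho X+\sqrt{1-\rho^2}\,G',\ G\big)\le \exp(-\varepsilon^{-9})\sqrt N. \tag{2}$$
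Then one can assign a finite number $\mathsf e(u)\ge0$ to every Lipschitz map $u$ with at most $N$ output coordinates so that:

(i) $\mathsf e(\mathrm{id})\le\varepsilon$, $\ \mathsf e(u+v)\le\mathsf e(u)+\mathsf e(v)$, and $\mathsf e(Au)\le\|A\|\mathsf e(u)$.

(ii) $\mathsf e(\sigma\circ u)\le\mathsf e(u)+C\varepsilon\operatorname{Lip}u$ for every activation $\sigma$.

(iii) $|\mathbb Eu(X)-\mathbb Eu(G)|\le\sqrt N\,\mathsf e(u)$, and
$$\big|\,\|u(X)\|_N-\|u(G)\|_N\big|\le\mathsf e(u)+C\varepsilon\operatorname{Lip}u.$$

By induction on the layers, a network $\phi$ of depth $T$, gain $L$ and width at most $N$ satisfies
$$\mathsf e(\phi\circ u)\le L\big(\mathsf e(u)+C\varepsilon T\operatorname{Lip}u\big). \tag{3}$$

## IV. Discrete Memoryless Setting

We apply Lemma 1 to discrete data by representing each reproduction letter as a quantized normal variable. The details are in Appendix C.

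**Theorem 1.** In the setting of Section II-C, every code of redundancy $\delta$ and every $\phi\in\mathcal F(T,L,w)$ satisfy
$$|D^{\rm CE}_\phi-D^*_\phi|\le\frac{C\sqrt w\,TL}{(\ln(1/\delta))^{1/27}},$$
where $C$ depends only on $P$, $d$, $D$ and $\mathcal Z$.

### A. Discussion

Suppose that $w$ is fixed and every layer has norm at most 2. Then $L\le2^T$, and the bound vanishes as $\delta\to0$ whenever $T\le\frac1{28}\log_2\ln(1/\delta)$. The matrices need not be random or sparse, so each output may depend on all $n$ letters.

### B. Example: Binary Signal under Bit-Flip Noise

Let $\theta_i$ be uniform on $\{-1,1\}$, and let $Y_i$ differ from $\theta_i$ with probability $\alpha<1/2$. Use Hamming distortion with $D\in(0,1/2)$, and the loss $\ell(\theta,t)=\min(1,|\theta-t|/2)$. The following is proved in Appendix E.

**Proposition 3.** For every sufficiently small $\delta$ and infinitely many $n$, there are a deterministic code of rate at most $R(D)+\delta$ and distortion at most $D$, and a network $\phi$, such that
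$$D^*_\phi-D^{\rm CE}_\phi\ge(1-2\alpha)(\tfrac12-D).$$
The network has width $2n$, layer norms at most 2, and depth $\log_2\ln(1/\delta)+O_D(1)$.

## V. Quadratic Gaussian Setting

The following theorem is proved in Appendix D.

**Theorem 2.** In the setting of Section II-D, every code of redundancy $\delta$ and all $\psi,\phi\in\mathcal F(T,L,w)$ satisfy
$$\Big|\sqrt{D^{\rm CE}_\phi}-\sqrt{D^*_\phi}\Big|\le\frac{C\sqrt w\,TL}{(\ln(1/\delta))^{1/9}},$$
where $C$ is an absolute constant.

### A. Discussion

Fix $w$. If all layers of $\psi$ and $\phi$ have norm at most 2, the bound vanishes for $T\le\frac1{10}\log_2\ln(1/\delta)$. If they have norm at most 1, it vanishes for $T=o((\ln(1/\delta))^{1/9})$.

The proof also covers some estimators defined by optimization. Consider the elastic net
$$\phi(z)=\arg\min_x\ \tfrac12|z-Bx|^2+\beta\sum_j|x_j|+\tfrac\nu2|x|^2, \tag{4}$$
where $\beta\ge0$, $0<\nu\le1$, and $B$ is any matrix with $\|B\|\le1$ and at most $wn$ columns. For this estimator, Theorem 2 holds with $TL+\nu^{-2}$ in place of $TL$.

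### B. Example: Scalar Gaussian Measurements

Return to (1), with $D\in(0,1)$ fixed. Write an estimator as $\phi(z)=(z+s(z))/2$. Its CE risk is $\frac14+\frac14\|Y-Z-s(Z)\|_n^2$. If $\|s(Z)\|_n$ is bounded, Proposition 2(ii) gives
$$D^{\rm CE}_\phi=\frac{1+D+\|s(Z)\|_n^2}{4}+O(\sqrt\delta),\qquad D^*_\phi=\frac{1+D+\|s(Z^*)\|_n^2}{4}. \tag{5}$$
In particular, the minimal RD risk is $(1+D)/4$. The next two results are proved in Appendices E and F.

**Proposition 4.** For every sufficiently small $\delta$ and all sufficiently large $n$, there is a deterministic code of rate at most $R(D)+\delta$ and distortion at most $D$ with both of the following properties.

(i) Some coordinatewise 1-Lipschitz estimator has $D^*_\phi-D^{\rm CE}_\phi\ge c_D/\sqrt{\ln(1/\delta)}$.

(ii) Some network of width $n$, layer norms at most 2, and depth $\frac12\log_2\ln(1/\delta)+O_D(1)$ has $D^*_\phi-D^{\rm CE}_\phi=1/48+o(1)$ as $\delta\to0$.

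Thus, for fixed $T,L,w$, the worst-case difference of risks in this model is $(\ln(1/\delta))^{-\Theta(1)}$. Without a depth restriction, no choice of fixed codebook helps.

**Theorem 3.** In the model (1), consider any sequence of codes of distortion at most $D$ whose outputs lie in fixed sets $\mathcal C_n$ with $\ln|\mathcal C_n|\le nR(D)+o(n)$. There are networks $\phi_n$ of width at most $3n$, with every layer of norm at most 1, such that
$$D^*_{\phi_n}\to\frac{1+D}4,\qquad \liminf_nD^{\rm CE}_{\phi_n}\ge\frac{1+D}4+\frac{\big(\sqrt{1-D}-(1-D)\big)^2}{64}.$$
Moreover, for every sequence $T_n\to\infty$, there is such a sequence of deterministic codes for which $\phi_n$ has depth at most $T_n$ for all large $n$.

For networks of linear width with layer norms at most 1, Theorems 2 and 3 give a dichotomy in this model. A depth bound $T_n$ guarantees the equivalence for all good codes when it is bounded, and fails to do so when $T_n\to\infty$, however slowly.

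## VI. Conclusions

In the two settings considered, near-optimality of the code suffices for the RD risk to describe a network estimator of linear width and layer norms at most 2, up to a depth of order $\log\log(1/\delta)$. This order cannot be improved. For iid Gaussian data, the equivalence for all Lipschitz estimators cannot be extended to any good sequence of fixed codebooks.

Some quantitative questions remain. The Gaussian exponent lies between $1/9$ and $1/2$, and we have not determined it. The estimators in Propositions 3 and 4(ii) have Lipschitz constants that grow polylogarithmically in $1/\delta$. We do not know the least depth, as a function of $\delta$, of a uniformly Lipschitz estimator that separates the two risks.

## Appendix A: Proof of Lemma 1

We construct a linear operator $J$ that undoes the noise on polynomials. We show that it is almost multiplicative, and deduce that it almost commutes with activations.

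Write $\|\cdot\|=\|\cdot\|_N$, and $\|f\|=\|f(G)\|$ for a map $f$. Write $\|\xi\|_{(p)}=(N^{-1}\sum_j\mathbb E|\xi_j|^p)^{1/p}$. Products of vectors are coordinatewise.

### Standard facts

Let $f=\sum_kf^{[k]}$ be the Hermite decomposition by degree, and let $\Pi_m$ be the projection onto degrees at most $m$. For $|b|\le1$, the operator
$$U_bf(x)=\mathbb Ef\big(bx+\sqrt{1-b^2}\,G'\big)=\sum_kb^kf^{[k]}(x)$$
increases neither $\|f\|$ nor $\operatorname{Lip}f$. On polynomials, the sum defines $U_b$ for all real $b$.

We use the following properties of scalar functions on Gaussian space [17].

- **Poincaré inequality and concentration.** If $f$ is 1-Lipschitz, then $\sum_kk\,\mathbb E(f^{[k]})^2\le1$ and $\Pr(|f-\mathbb Ef|>t)\le2e^{-t^2/2}$.
- **Hypercontractivity.** If $p=1+b^{-2}$ with $0<b\le1$, then $\|U_bf\|_{L^p}\le\|f\|_{L^2}$. Hence $\|f\|_{L^p}\le(p-1)^{k/2}\|f\|_{L^2}$ for a polynomial of degree $k$ and $p\ge2$.

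Also, a polynomial $p(b)=\sum_{k\le l}p_kb^k$ with coefficients in a seminormed space satisfies
$$\sum_kt^k\|p_k\|\le3^{l+1}\sup_{|b|\le t}\|p(b)\|. \tag{6}$$
Indeed, the Chebyshev coefficients of $p(t\,\cdot)$ are at most twice the supremum, and the absolute coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$.

### Parameters

Set
$$\eta=\exp(-\varepsilon^{-9}),\qquad h=\varepsilon^{2.2},\qquad M=\lceil10h^{-4}\ln(1/h)\rceil .$$
Call a quantity *moderate* if it is at most $\exp(C\varepsilon^{-8.9})$, and *negligible* if it is at most $\exp(-c\varepsilon^{-9})$, with absolute constants. Then $(C/\rho)^{CM}$ is moderate. For small $\varepsilon_0$, a moderate multiple or a fixed positive power of a negligible quantity is negligible. These operations are nested only a bounded number of times below.

Couple $\tilde X=\rho X+\sqrt{1-\rho^2}G'$ with $G$ so that $\|\tilde X-G\|\le\eta$. Define
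$$Kf=\mathbb E[f(G)\mid X],\qquad J_0=KU_{1/\rho}\ \text{ on polynomials},\qquad J=J_0\Pi_M .$$
These operators act coordinatewise, fix constants and preserve means.

Define the seminorm
$$[f]=\inf_{u\ \text{Lipschitz}}\big(\|f-u\|+\eta\operatorname{Lip}u\big)\le\|f\|.$$
A polynomial map $P$ is *regular* if its degree is at most $2M$, its coordinates have uniformly moderate $L^2$ norms, and $[P]$ is negligible. Linear combinations of regular maps with moderate total coefficient are regular.

### Step 1: Two sources of regular maps

*If $\operatorname{Lip}u$ and the coordinate $L^2$ norms of $u$ are moderate, then $u^{[k]}$ is regular for $k\le M$.*

Take $t=\eta^{1/(2M)}$. For $|b|\le t$, comparison with the Lipschitz map $U_bu$ gives
$$[U_b\Pi_{2M}u]\le\eta(\|u\|+\operatorname{Lip}u).$$
By (6), $[u^{[k]}]\le3^{2M+1}\eta^{1/2}(\|u\|+\operatorname{Lip}u)$, which is negligible.

*If $P$ and $Q$ are regular and have degree at most $M$, then $PQ$ is regular.*

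Choose a negligible $\xi>0$ and maps $u,v$ with $\|P-u\|+\eta\operatorname{Lip}u\le\xi$ and $\|Q-v\|+\eta\operatorname{Lip}v\le\xi$. Let $\operatorname{cl}$ clip each coordinate to $[-\xi^{-1/2},\xi^{-1/2}]$. Comparison with $\operatorname{cl}(u)\operatorname{cl}(v)$ gives $[\operatorname{cl}(P)\operatorname{cl}(Q)]\le2\sqrt\xi$. In each coordinate,
$$|PQ-\operatorname{cl}(P)\operatorname{cl}(Q)|\le\sqrt\xi\,|PQ|(|P|+|Q|).$$
By hypercontractivity, the right side has negligible $L^2$ norm, and the coordinates of $PQ$ have moderate $L^2$ norms.

### Step 2: Multiplicativity

We claim that, for regular $P$ and $Q$,
$$\|J_0(PQ)-(J_0P)(J_0Q)\|\quad\text{and}\quad\big|\,\|J_0P\|^2-\|P\|^2\big|\quad\text{are negligible.} \tag{7}$$

Put $\bar f=U_{1/\sqrt2}f$, and $\partial_\alpha=\partial^\alpha/\sqrt{\alpha!}$ for a multi-index $\alpha$. By Gaussian integration by parts, the orthonormal Hermite coefficients of $y\mapsto f((x+y)/\sqrt2)$ are $\partial_\alpha\bar f(x)$. Parseval's identity therefore shows that the $\ell^2$-valued map $\mathcal Df=(\partial_\alpha\bar f)_\alpha$ satisfies
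$$\|\mathcal Df\|=\|f\|,\qquad\operatorname{Lip}\mathcal Df\le\operatorname{Lip}f .$$
Likewise, for Lipschitz $u$ and $|a|<1$, the coefficients of $y\mapsto\bar u(ax+\sqrt{1-a^2}\,y)$ are $(1-a^2)^{|\alpha|/2}U_a\partial_\alpha\bar u(x)$. Hence, for Lipschitz $u$ and $v$, we have pointwise
$$U_a(\bar u\bar v)=\sum_\alpha(1-a^2)^{|\alpha|}(U_a\partial_\alpha\bar u)(U_a\partial_\alpha\bar v). \tag{8}$$

For square-integrable $f,g$ and $|b|\le1$, define the bilinear expression
$$\Delta_b(f,g)=KU_b(\bar f\bar g)-\sum_\alpha(1-\rho^2b^2)^{|\alpha|}(KU_b\partial_\alpha\bar f)(KU_b\partial_\alpha\bar g).$$
Cauchy–Schwarz gives $\|\Delta_b(f,g)\|_{(1)}\le2\|f\|\|g\|$.

For Lipschitz $u,v$ there is a better bound. If $G$ is replaced by $\tilde X$ in the definition of $K$, then $KU_b$ becomes evaluation of $U_{\rho b}$ at $X$, and $\Delta_b(u,v)$ becomes zero by (8). The vector $KU_b\mathcal Du$ has norm at most $\|u\|$, and the replacement moves it by at most $\eta\operatorname{Lip}u$. The first term of $\Delta_b$ is a conditional expectation of $\bar u\bar v$ evaluated at $bG+\sqrt{1-b^2}G''$, with $G''$ independent. Its factor $\bar u$ obeys the same two bounds. The same holds for $v$, so
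$$\|\Delta_b(u,v)\|_{(1)}\le2\big(\eta\|v\|\operatorname{Lip}u+\eta\|u\|\operatorname{Lip}v+\eta^2\operatorname{Lip}u\operatorname{Lip}v\big).$$
Now write $\Delta_b(f,g)=\Delta_b(f-u,g)+\Delta_b(u,g-v)+\Delta_b(u,v)$, and let $u,v$ approach the infima defining $[f],[g]$. This yields
$$\|\Delta_b(f,g)\|_{(1)}\le C\big([f]\,\|g\|+\|f\|\,[g]\big). \tag{9}$$

Take $f=U_{\sqrt2}P$ and $g=U_{\sqrt2}Q$, so that $\bar f=P$ and $\bar g=Q$. Their norms are moderate. Since $[U_bP]\le[P]$ for $|b|\le1$, (6) shows that $[f]$ is negligible, and similarly for $[g]$.

For this choice, $\Delta_b(f,g)$ is a polynomial in $b$ of degree at most $4M$. By (9) and (6), its value at $b=1/\rho$ is negligible in $\|\cdot\|_{(1)}$. At that point all terms with $\alpha\ne0$ vanish, and the value is
$$E=J_0(PQ)-(J_0P)(J_0Q).$$
Conditional Jensen and hypercontractivity show that $\|E\|_{(4)}$ is moderate. Thus $\|E\|\le\|E\|_{(1)}^{1/3}\|E\|_{(4)}^{2/3}$ is negligible. Taking $Q=P$ and using preservation of means gives the second part of (7).

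### Step 3: Parts (i) and (iii)

Define $\mathsf e(u)=\|Ju-u(X)\|$. Since $J(\mathrm{id})-X=\rho^{-1}\mathbb E[G-\tilde X\mid X]$, we have $\mathsf e(\mathrm{id})\le\eta/\rho\le\varepsilon$. The rest of (i) follows from linearity.

Let $u$ be centered and 1-Lipschitz. By Step 1, $\Pi_Mu$ is regular, and by the Poincaré inequality, $\|u-\Pi_Mu\|^2\le1/M$. Hence (7) gives $|\,\|Ju\|^2-\|u\|^2|\le\varepsilon^2$. Adding a constant to $u$ does not change this difference. By scaling, every Lipschitz $u$ satisfies
$$\big|\,\|Ju\|-\|u\|\,\big|\le\varepsilon\operatorname{Lip}u. \tag{10}$$
Together with $\mathbb EJu=\mathbb Eu(G)$, this proves (iii).

### Step 4: Part (ii)

Since $\sigma$ is 1-Lipschitz, it suffices to prove
$$\|J(\sigma\circ u)-\sigma(Ju)\|\le C\varepsilon\operatorname{Lip}u. \tag{11}$$
After shifting and rescaling $\sigma$, we may assume that $u$ is centered and $\operatorname{Lip}u=1$.

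Let $\Lambda=h\lceil\varepsilon^{-2.4}\rceil$, so that $\Lambda\ge\varepsilon^{-0.2}$ and $\Lambda h\le2\varepsilon^2$. Let $\mathcal A=h\mathbb Z\cap[-\Lambda,\Lambda]$. Let $(\chi_a)_{a\in\mathcal A}$ be the piecewise linear partition of unity on this grid, extended by constants outside $[-\Lambda,\Lambda]$. By concentration, every coordinate satisfies
$$\mathbb E\sum_a\chi_a(u_j)(u_j-a)^2\le h^2+\mathbb E(|u_j|-\Lambda)_+^2\le h^2+4e^{-\Lambda^2/2}\le2h^2. \tag{12}$$

Set $r=1-h^2$, $m=\lceil h^{-2}\rceil$, and
$$P=\Pi_mu,\qquad Q_a=\Pi_MU_r\chi_a(u).$$
Here scalars such as $a$ are identified with constant vectors. By Step 1, the maps $P-a$, $Q_a$ and $(P-a)Q_a$ are regular. Also $\sum_aQ_a=1$. We show that
$$\sum_a\|(P-a)Q_a\|^2\le Ch^2. \tag{13}$$

First omit $\Pi_M$ from $Q_a$. Let $G_r=rG+\sqrt{1-r^2}G''$. Because $0\le\chi_a\le1$, the contribution of coordinate $j$ is at most
$$\mathbb E\sum_a(P_j(G)-a)^2\chi_a(u_j(G_r)).$$
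Split
$$P_j(G)-a=\big(P_j(G)-u_j(G)\big)+\big(u_j(G)-u_j(G_r)\big)+\big(u_j(G_r)-a\big).$$
The Poincaré inequality and (12) bound the contribution by $3(1/m+2(1-r)+2h^2)\le15h^2$.

Next we bound the effect of $\Pi_M$. Write $(I-\Pi_M)U_r=U_{\sqrt r}(I-\Pi_M)U_{\sqrt r}$. Hypercontractivity with $p=1+1/r$ gives
$$\|(I-\Pi_M)U_r\chi_a(u_j)\|_{L^p}\le r^{M/2}\le h^{5/h^2}.$$
The exponent $q$ defined by $1/p+1/q=1/2$ is at most $4/h^2$. Therefore
$$\|P_j-a\|_{L^q}\le(2/h)^m+\Lambda\le2h^{-4/h^2}.$$
By Hölder's inequality, the product has $L^2$ norm at most $2h^{1/h^2}$. There are at most $3\Lambda/h$ grid points, so the sum of the squares is at most $h^2$. This proves (13).

Since $\sum_aJ_0Q_a=1$, we have in each coordinate
$$\Big|\sum_a\sigma(a)J_0Q_a-\sigma(J_0P)\Big|\le\sum_a\big|(J_0P-a)\,J_0Q_a\big|.$$
By both parts of (7), the $a$th term has norm at most $\|(P-a)Q_a\|$ plus a negligible quantity. Cauchy–Schwarz and (13) give
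$$\Big\|\sum_a\sigma(a)J_0Q_a-\sigma(J_0P)\Big\|\le C\sqrt{\Lambda h}\le C\varepsilon. \tag{14}$$

It remains to compare the two terms in (14) with those in (11). The map $\Pi_Mu-P$ is regular and has norm at most $h$. Thus $\|\sigma(Ju)-\sigma(J_0P)\|\le2h$.

For the other term, let $\tilde\sigma=\sum_a\sigma(a)\chi_a$, which is again an activation. Then $\sum_a\sigma(a)J_0Q_a=JU_r(\tilde\sigma\circ u)$. The map $\sigma\circ u-U_r(\tilde\sigma\circ u)$ is 2-Lipschitz, and has norm at most $3h$ by (12) and the Poincaré inequality. By (10), its image under $J$ has norm at most $C\varepsilon$. This proves (11). ∎

## Appendix B: Proof of Proposition 2

(i) The optimality conditions [14] give
$$P^*(y|z)=P(y)\,a(y)\,e^{-s\,d(y,z)},\qquad z\in\mathcal Z, \tag{15}$$
for some $s\ge0$ and positive function $a$, with $R(D)=\mathbb E\ln a(Y_1)-sD$. Therefore
$$\mathbb E\,\mathrm{KL}\Big(P_{Y|Z}\,\Big\|\,\prod_iP^*(\cdot|Z_i)\Big)=I(Y;Z)-nR(D)+s\big(\mathbb E\,d(Y,Z)-nD\big)\le n\delta.$$
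Apply Proposition 1(i) conditionally on $Z$, and then Jensen's inequality.

(ii) Diagonalize $\Sigma$, with eigenvalues $\lambda_i$, and let $\kappa=\operatorname{diag}(\kappa_i)$ with $\kappa_i=\min(1,\lambda_i/\lambda)$. The log-density ratio of $\mathcal N(\kappa_iz,\lambda\kappa_i)$ to $\mathcal N(0,\lambda_i)$ at $y$ is
$$\frac12\ln\frac{\lambda_i}\lambda+\frac{y^2}{2\lambda_i}-\frac{(y-z)^2}{2\lambda}\quad\text{if }\lambda_i>\lambda,\qquad\frac{y^2-(y-z)^2+(1-\kappa_i)z^2}{2\lambda}\quad\text{otherwise.}$$
Sum over $i$, take expectations, and subtract from $I(Y;Z)$. The distortion constraint gives
$$\mathbb E\,\mathrm{KL}\big(P_{Y|Z}\,\|\,\mathcal N(\kappa Z,\Sigma_W)\big)+\frac1{2\lambda}\sum_i(1-\kappa_i)\mathbb EZ_i^2\le n\delta .$$
Apply Proposition 1(ii) conditionally on $Z$, and use $(1-\kappa_i)^2\le1-\kappa_i$. We obtain $W\sim\mathcal N(0,\Sigma_W)$, independent of $Z$, with
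$$\mathbb E|Y-\kappa Z-W|^2+\mathbb E|Z-\kappa Z|^2\le2\lambda n\delta.$$
Hence $\mathbb E|Y-Z-W|^2\le4n\delta$. ∎

## Appendix C: Proof of Theorem 1

Define $\varepsilon$ by $\varepsilon^{-9}=\frac1{10}\ln(1/\delta)$, and put $\rho=\varepsilon^5$ and $N=wn$. Since the risks lie in $[0,1]$, we may assume that $\varepsilon$ is small.

**Inverting the backward channel.** The laws $P^*(\cdot|z)$, $z\in\mathcal Z$, are linearly independent. Otherwise, let $\sum_zc_zP^*(\cdot|z)=0$ with $c\ne0$. For small $t>0$, both $(Q^*\pm tc)(z)P^*(y|z)$ are joint laws with marginal $P$. Their product has total distortion $2D$ and, by (15), mutual information $2R(D)$. This contradicts uniqueness at blocklength two. Hence there is a matrix $B$ with
$$\sum_yP^*(y|z)B(y,z')=\mathbf 1_{\{z=z'\}}.$$

**Lifting to Gaussian space.** Let $\gamma$ be the scalar standard normal density. Choose a nondecreasing step function $f:\mathbb R\to\mathcal Z$ that maps $\gamma$ to $Q^*$. Given $Z$, draw the $X_i$ independently from $\gamma$ conditioned on $f(X_i)=Z_i$. Then $f(X)=Z$, while $f(G)$ has the law of $Z^*$.

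Given $Z$, the coordinates of $\tilde X=\rho X+\sqrt{1-\rho^2}G'$ are independent with densities $\gamma p_{Z_i}$, where $p_z=U_\rho\mathbf 1_{\{f=z\}}/Q^*(z)$. Bounding the total variation distance between $\mathcal N(\rho x,1-\rho^2)$ and $\mathcal N(0,1)$ gives
$$|p_z(x)-1|\le C\min\{1,\rho(1+|x|)\}.$$

Consider the signed kernel
$$k(x|y)=\gamma(x)\Big(1+\sum_zB(y,z)(p_z(x)-1)\Big).$$
It integrates to one, maps $P^*(\cdot|z)$ to $\gamma p_z$, and maps $P$ to $\gamma$. It satisfies $|k|\le C\gamma$ and is nonnegative for $|x|\le c/\rho$. Its normalized positive part $k^+$ is therefore a probability kernel within $\beta=Ce^{-c/\rho^2}$ of $k$ in total variation.

Pass $Y$ and the vector $Y'$ of Proposition 2 through $k^+$ coordinatewise, with equal outputs wherever $Y_i=Y_i'$. The output from $Y'$ can be coupled to $\tilde X$, and the output from $Y$ to $G$, each with an expected fraction of disagreements at most $\beta$. Gluing gives a coupling of $\tilde X$ and $G$ with an expected fraction of disagreements at most $2\beta+\sqrt\delta$. Their coordinates have bounded fourth moments, so Cauchy–Schwarz gives
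$$W_2^2(\tilde X,G)\le Cn(2\beta+\sqrt\delta)^{1/2}.$$
Since $\beta=C\exp(-c\varepsilon^{-10})$ and $\sqrt\delta=\exp(-5\varepsilon^{-9})$, condition (2) holds.

**Comparing the risks.** Define
$$g(z,t)=\sum_yP^*(y|z)\,\mathbb E[\ell(\theta_1,t)\mid Y_1=y].$$
Then $D^*_\phi=\frac1n\sum_i\mathbb Eg(Z_i^*,\phi_i(Z^*))$. By Proposition 2(i), $D^{\rm CE}_\phi$ is within $\sqrt\delta$ of the same expression with $Z$ in place of $Z^*$.

Let $C_0$ be the reciprocal of the smallest gap in $\mathcal Z$, and put
$$H_i(z)=\sum_{a\in\mathcal Z}\big(g(a,\phi_i(z))-C_0|z_i-a|\big)_+ .$$
This equals $g(z_i,\phi_i(z))$ on $\mathcal Z^n$, and $\operatorname{Lip}H\le CL$.

Obtain $f_\tau$ from $f$ by replacing each jump with a linear ramp of length $\tau$. It is $C/\tau$ times an activation. Lemma 1(i), (ii) and (3) give $\mathsf e(H\circ f_\tau)\le CTL\varepsilon/\tau$. Each $X_i$ has density at most $C\gamma$, so $\|f_\tau(X)-f(X)\|_n\le C\sqrt\tau$, and the same holds for $G$. The first part of Lemma 1(iii) now gives
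$$|D^{\rm CE}_\phi-D^*_\phi|\le\sqrt\delta+CL\sqrt\tau+C\sqrt w\,TL\varepsilon/\tau.$$
Take $\tau=\varepsilon^{2/3}$. ∎

## Appendix D: Proof of Theorem 2

Define $\varepsilon$ by $\varepsilon^{-9}=\frac12\ln(1/\delta)$. Since $\|Z-Z^*\|_n\le2$ when both are generated from $Y$, the difference to be bounded is at most $2L$. We may therefore assume that $\varepsilon$ is small. Put
$$\rho=\varepsilon/2,\qquad S=(\Sigma_Z+\varepsilon^2I)^{1/2},\qquad X_0=S^{-1}(Z+\varepsilon G_0),$$
with $G_0$ independent of everything else.

Take $W$ from Proposition 2(ii). Take also an independent centered Gaussian $W'$ of covariance $(\rho^{-2}-1)S^2-\Sigma_W$, which is positive definite. Then
$$\rho S^{-1}(Z+W+\varepsilon G_0+W')=\rho X_0+\sqrt{1-\rho^2}\,G',$$
where $G'$ is standard normal and independent of $X_0$. Replacing $Z+W$ by $Y$ on the left produces a standard normal vector. It moves the left side by at most $(\rho/\varepsilon)\,2\sqrt\delta=\sqrt\delta$ in $\|\cdot\|_n$. Thus $X_0$ satisfies (2).

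Appending independent standard normal coordinates preserves (2). Hence Lemma 1 applies to $X=(X_0,\Sigma_W^{-1/2}W,V)$ with $N=3wn$. Define
$$F(x_0,x_1,v)=\psi(Sx_0+\Sigma_W^{1/2}x_1,\,v)-\phi(Sx_0).$$
The inner linear maps have norm at most 2. By (3), $\mathsf e(F)\le C\varepsilon TL$, and also $\operatorname{Lip}F\le4L$. Lemma 1(iii) gives
$$\big|\,\|F(X)\|_n-\|F(G)\|_n\big|\le C\sqrt w\,TL\varepsilon .$$

The vector $F(X)$ is within $2L(\varepsilon+\sqrt\delta)$ of $\theta-\phi(Z)$ in $\|\cdot\|_n$. The same construction with $(Z^*,Y-Z^*)$ in place of $(Z,W)$ makes $X$ standard normal. Hence $\|F(G)\|_n$ is within $2L\varepsilon$ of $\sqrt{D^*_\phi}$. This proves the theorem.

For the estimator (4), the optimality condition is
$$(1+\nu)\phi(z)=\sigma\big((I-B^\top B)\phi(z)+B^\top z\big),$$
where $\sigma$ is soft thresholding. It gives $\operatorname{Lip}\phi\le1/\nu$. With $u(x_0,x_1,v)=Sx_0$, Lemma 1 gives
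$$(1+\nu)\,\mathsf e(\phi\circ u)\le\mathsf e(\phi\circ u)+C\varepsilon/\nu,$$
so $\mathsf e(\phi\circ u)\le C\varepsilon/\nu^2$. The argument above used $\phi$ only through these two quantities. ∎

## Appendix E: Proofs of Propositions 3 and 4

Both proofs use the following construction. Let $\xi>0$ be small, and let $D'=D-\sqrt\xi\ge D/2$. On blocks of length $k$, let $P$ be the source law and let $P'(y|z)$ be the RD backward channel at distortion $D'$. It is a binary symmetric channel or an additive Gaussian channel. Suppose that an input law $Q$ produces through $P'$ an output law $P_Q$ with
$$|P_Q(y)/P(y)-1|\le\xi\quad\text{for all }y. \tag{16}$$

The joint law $Q(z)P'(y|z)P(y)/P_Q(y)$ has source marginal $P$. Its distortion per letter is $D''=D'+O(\xi)<D$. Its mutual information is at most
$$\mathbb E\ln\frac{P'(Y|Z)}{P_Q(Y)}\le\mathbb E\ln\frac{P'(Y|Z)}{P(Y)}+O(\xi)=k\big(R(D')+O_D(\xi)\big).$$
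The last step holds because, in both models, the second expectation is an affine function of $D''$ with slope $O_D(k)$ and value $kR(D')$ at $D''=D'$.

Apply the source coding theorem [14] to blocks. For all large $n$ divisible by $k$, it gives deterministic codes of distortion at most $D$ and rate at most $R(D)+O_D(\sqrt\xi)$, with every codeword block in the support of $Q$.

**Proof of Proposition 3.** Let $Q$ be uniform on $\{z\in\{-1,1\}^k:\prod_iz_i=1\}$. Then
$$P_Q(y)/P(y)=1+(1-2D')^k\prod_iy_i,$$
so (16) holds with $\xi=(1-D)^k$. Redundancy $\delta$ is reached with $k=O_D(\ln(1/\delta))$, which we take to be a power of two.

On sign vectors, let $\phi_i(z)$ be $z_i$ times the product of the block containing $i$. On codewords, $\phi(Z)=Z$, so $D^{\rm CE}_\phi\le\alpha+(1-2\alpha)D$. Under the test channel, $\phi_i(Z^*)$ is the product of the other letters of the block. It is independent of $\theta_i$, so $D^*_\phi=1/2$.

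To realize $\phi$, use the identity $ab=|a+b|-1$ for signs. First duplicate the input. In round $t=1,\dots,\log_2k$, replace $x_i$ in the second copy by $|x_i+x_{i'}|-1$, where the within-block indices $i,i'$ differ only in bit $t$. Each round has norm 2, and afterwards every coordinate holds its block product. A final layer multiplies the two copies. The depth is $\log_2k+2$. ∎

**Proof of Proposition 4.** Let $\gamma_v$ be the $\mathcal N(0,v)$ density. Take $k=1$, and let $Q$ be proportional to $\gamma_{1-D'}$ on $h\mathbb Z$. We have
$$\gamma_{1-D'}(z)\gamma_{D'}(y-z)=\gamma_1(y)\,\gamma_{D'(1-D')}\big(z-(1-D')y\big).$$
For small $h$, Poisson summation gives
$$h\sum_{z\in h\mathbb Z}\gamma_v(z-t)=1+O(e^{-2\pi^2v/h^2})$$
uniformly in $t$. Thus (16) holds with $\xi=Ce^{-\pi^2D(1-D)/h^2}$. We obtain codes of redundancy $\delta$ with codewords in $(h\mathbb Z)^n$, where $h=C_D/\sqrt{\ln(1/\delta)}$.

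Let $r(z)_i=\operatorname{dist}(z_i,h\mathbb Z)$. Then $r(Z)=0$, whereas $r(Z^*)_i/h$ converges in law to the uniform distribution on $[0,1/2]$ as $h\to0$.

For (i), take $s=1+r$. The estimator $(z+s(z))/2$ is an activation. By (5), the difference of risks is at least $ch-O(\sqrt\delta)$.

For (ii), take $s=r/h$. By (5), the difference tends to $\frac14\cdot\frac1{12}$. The estimator is the activation $(hz+r(z))/2$ followed by multiplication by $1/h$. This multiplication takes $\lceil\log_2(1/h)\rceil$ layers of norm at most 2. ∎

## Appendix F: Proof of Theorem 3

Put $a=1-D$ and $t=(a+\sqrt a)/2$, so that $a<t<\sqrt a$. Write the codewords as $c_j=|c_j|e_j$ with unit vectors $e_j$.

**A sequence of folds.** Start from the state $(x,y)=(z,t\sqrt n)\in\mathbb R^n\times\mathbb R$. For each codeword in turn, perform
$$\Delta_j=(\langle e_j,x\rangle-y)_+,\qquad(x,y)\leftarrow(x-\Delta_je_j,\ y+\Delta_j).$$
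This step replaces the coordinate of the state along $(-e_j,1)/\sqrt2$ by its absolute value. It is therefore an activation in a suitable orthonormal basis.

Let $g(z)=\sum_j\Delta_j$ be the total increase of $y$. It is 1-Lipschitz and $g(0)=0$, so $0\le g(z)\le|z|$.

**Behavior on codewords.** The vector $x$ travels a total distance $g(z)$. If $z=c_j$, then $\langle e_j,x\rangle\ge|c_j|-g(c_j)$ just before step $j$. After that step, $y$ is at least this large. Hence $t\sqrt n+g(c_j)\ge|c_j|-g(c_j)$, and
$$\|g(Z)\|_n\ge\tfrac12(\|Z\|_n-t).$$
Proposition 2(ii) gives $\|Z\|_n^2+D\to1$. Therefore
$$\liminf_n\|g(Z)\|_n\ge(\sqrt a-a)/4.$$

**Behavior under the test channel.** Choose $b\in(\sqrt a,\,t/\sqrt a)$. The spherical cap bound gives
$$\Pr(\langle e_j,Z^*\rangle\ge b|Z^*|)\le(1-b^2)^{(n-1)/2}.$$
We have $1-b^2<D$ and $|\mathcal C_n|\le D^{-n/2}e^{o(n)}$. Also $|Z^*|/\sqrt n\to\sqrt a$ in probability. By a union bound, $\max_j\langle e_j,Z^*\rangle\le t\sqrt n$ with probability tending to one. On this event, $g(Z^*)=0$. Since $g(z)\le|z|$, it follows that $\|g(Z^*)\|_n\to0$.

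**The estimator.** Let $\mathbf 1$ be the all-ones vector. Take $s(z)=g(z)\mathbf 1/\sqrt n$ and $\phi_n(z)=(z+s(z))/2$. Both risk statements follow from (5).

To realize $\phi_n$, first map $z$ to $(z,z,t\sqrt n)/\sqrt2$, supplying the constant through a bias. Apply the folds to the last $n+1$ coordinates, using one layer for each. The folds are positively homogeneous, so the state $(x',x,y)$ ends with $x'=z/\sqrt2$ and $y=(t\sqrt n+g(z))/\sqrt2$. The last layer undoes the change of basis, applies the norm-one map
$$(x',x,y)\mapsto(x'+y\mathbf 1/\sqrt n)/\sqrt2,$$
and subtracts $t\mathbf 1/2$. The width is $2n+1$ and the depth is $|\mathcal C_n|+2$.

For the final assertion, fix a good sequence of deterministic codes. Choose $k_n\to\infty$ so slowly that, for all large $n$, we have $k_n\le n$ and $|\mathcal C_k|+2\le T_n$ for every $k\in[k_n,2k_n)$. Split the $n$ coordinates into blocks with lengths in this range. Apply the corresponding codes and networks in parallel. The rate, the distortion and both risks are weighted averages over the blocks, so they obey the same asymptotic bounds. ∎
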